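# Freeing Only Part of the Velocity in Euler-Poincare Systems on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Euler-Poincare equations treat the whole velocity of a mechanical system as an input. This makes the dynamics linear in the state and provides a global tracking error. In this paper, we ask how many velocity components must be freed in this way. If the velocity is split orthogonally in the kinetic metric and no states are added, the accessibility algebra is finite-dimensional exactly when the retained directions lie in an abelian ideal. Much less is needed if one may add finitely many polynomial states and feed the force through integrators. On a compact or semisimple group of rank $r$, an exact linear model then needs at least $r$ components for every inertia, and $r$ suffice for generic inertia. On a semisimple group with generic inertia, a third of the components (rounded up) suffice without integrators. For a rigid body with any inertia and arbitrary torque, a set of rate gyros gives an exact linear model if and only if no principal axis is orthogonal to all of the gyro axes.

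## 1 Introduction

Exact linear models of nonlinear systems have long been sought by adding functions of the state as new coordinates. In (Fliess and Kupka, 1983), immersion into a bilinear system is characterised by finiteness of the observation space. Immersion into a linear system up to output injection is studied in (Jouan, 2003), and a sufficient condition for a polynomial system to have a finite linear lift is given in (Belabbas and Chen, 2023). In (Besançon and Ţiclea, 2007), rank-observable systems are locally immersed into systems with an output-dependent matrix, but a triangular nonlinearity remains.

For mechanical systems, the difficulty lies in the terms that are quadratic in the velocity. In (Venkatraman et al., 2010), they are removed for a class of systems whose configuration is measured. Koopman models of rigid bodies (Chen and Shan, 2020; Zinage and Bakolas, 2022) truncate an infinite family of coordinates. In (Barrau and Bonnabel, 2017), inertial navigation is shown to be group-affine when the angular velocity is an input and the translational velocity is a state.

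More recently, Hampsey et al. (2024, 2025) freed the entire velocity of an Euler-Poincare system on a matrix Lie group. Their extended equations are invariant on a semidirect product group, and their tracking error is synchronous: it is constant when two trajectories have the same inputs. In (van Goor and Mahony, 2025), a system satisfying the accessibility rank condition is shown to have a synchronous lift exactly when its accessibility algebra is finite-dimensional and complete. To our knowledge, it has not been asked how much of the velocity has to be freed.

In this paper, we answer this question in two settings. On the original phase space, with the velocity split orthogonally, the retained directions must lie in an abelian ideal, and this is sufficient (Theorem 3.1). In that setting the extension of Hampsey et al. cannot be reduced on any semisimple group. We then allow extra polynomial states and integrators on the force. For a compact or semisimple group with generic inertia, we characterise the velocity signals that give an exact linear model, and show that their least dimension is the rank of the group (Theorem 4.5). On $\mathbf{SO}(m)$ this is $\lfloor m/2\rfloor$, in place of $m(m-1)/2$. On $\mathbf{SO}(3)$ we treat every inertia and need no integrators. In particular, one suitably placed gyro suffices for a triaxial body (Theorem 5.1).

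## 2 Preliminaries

### 2.1 Notation

Let $\mathbf G\subset\mathbf{GL}(m,\mathbb R)$ be a connected matrix Lie group of dimension $n\ge1$, with Lie algebra $\mathfrak g$ and complexified algebra $\mathfrak g_{\mathbb C}$. A star denotes the dual, so $(\operatorname{ad}^*_UP)(V)=P([U,V])$, and $W^\perp$ denotes the annihilator of a subspace $W$. An *inertia* is a symmetric positive definite map $\mathbb I:\mathfrak g\to\mathfrak g^*$.

A property is *generic* if it holds outside the zero set of a nonzero polynomial in the parameters. Dimensions are those of real semialgebraic or complex constructible sets.

### 2.2 Euler-Poincare equations and velocity signals

The extended Euler-Poincare equations of Hampsey et al. (2024) are
$$\dot Q=QU,\qquad \dot P=\operatorname{ad}^*_UP+\tau, \tag{1}$$
with state $(Q,P)\in\mathbf G\times\mathfrak g^*$ and inputs $(U,\tau)$. The *physical system* is obtained by setting $U=\mathbb I^{-1}P$, and its *free motions* are its trajectories with $\tau=0$. If $(Q(t),P(t))$ is a free motion, so is $(Q(\lambda t),\lambda P(\lambda t))$. A real or complex velocity $U$ is *steady* if $\operatorname{ad}^*_U\mathbb IU=0$.

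Let $S$ be the real polynomial ring in the entries of $Q$ and $P$, regarded as independent variables. Differentiation along free motions is the derivation $Z$ of $S$ given by
$$ZQ=QU,\qquad ZP=\operatorname{ad}^*_UP,\qquad U=\mathbb I^{-1}P.$$
Let $S_j$ be the space of polynomials that are affine in $Q$ and homogeneous of degree $j$ in $P$. Then $ZS_j\subset S_{j+1}$.

The velocity components to be freed form a *signal* $y=CU$, where $C:\mathfrak g\to\mathbb R^k$ is linear. The signal has *order at most $l$* if $y,Zy,\dots,Z^ly$ have no common zero in $\mathfrak g_{\mathbb C}^*\setminus\{0\}$. A *hidden motion* is a local complex free motion with $P\neq0$ and $y\equiv0$. By analyticity and the Hilbert basis theorem, the signal has finite order if and only if there is no hidden motion.

### 2.3 Compact and semisimple groups

If $\mathbf G$ is compact or semisimple, its *rank* $r$ is the dimension of a Cartan subalgebra. The matrices in such a subalgebra are simultaneously diagonalisable over $\mathbb C$.

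We use the following result of Kostant (1963). On $\mathfrak g_{\mathbb C}\cong\mathfrak g_{\mathbb C}^*$ there are $r$ homogeneous invariant polynomials of positive degree whose joint level sets are finite unions of orbits. Their joint zero set consists of the nilpotent matrices in $\mathfrak g_{\mathbb C}$.

## 3 Partial Extensions on the Phase Space

Let $\mathfrak m=\ker C$, and let $\mathfrak b$ be its $\mathbb I$-orthogonal complement. Choose an $\mathbb I$-orthonormal basis $m_i$ of $\mathfrak m$ and set $B_{\mathfrak m}P=\sum_iP(m_i)m_i$. The physical velocity splits as
$$U=B_{\mathfrak m}P+u,\qquad u\in\mathfrak b, \tag{2}$$
where $u$ is determined by $y$. The *partial extension* is the system (1)–(2) with free inputs $(u,\tau)$. It is the physical system when $C=0$, and the extended system when $C$ is injective.

For a linear map $B:\mathfrak g^*\to\mathfrak g$, and for $u\in\mathfrak g$ and $\mu\in\mathfrak g^*$, define vector fields
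$$Z_B=(Q\,BP,\ \operatorname{ad}^*_{BP}P),\qquad X_u=(Qu,\ \operatorname{ad}_u^*P),\qquad \partial_\mu=(0,\mu).$$
The accessibility algebra $\mathfrak L$ of the partial extension is generated by $Z_{B_{\mathfrak m}}$, the $X_u$ with $u\in\mathfrak b$, and all $\partial_\mu$. The fields $\partial_\mu$, $X_u$ and $[\partial_\mu,Z_{B_{\mathfrak m}}]$ span every tangent space. Hence the next theorem decides when the partial extension has a synchronous lift.

**Theorem 3.1.** *For every $\mathbf G$, $\mathbb I$ and $C$, the algebra $\mathfrak L$ is finite-dimensional if and only if $\ker C$ lies in an abelian ideal of $\mathfrak g$. In that case every field in $\mathfrak L$ is complete.*

*Proof.* Suppose that $\mathfrak m$ lies in an abelian ideal $\mathfrak a$, and write $p=P|_{\mathfrak a}$. Consider the fields
$$(Q\,a(p),\ b(p)), \tag{3}$$
where $a:\mathfrak a^*\to\mathfrak a$ is affine and $b:\mathfrak a^*\to\mathfrak a^\perp$ is polynomial of degree at most two. For $x\in\mathfrak a$, the covector $\operatorname{ad}^*_xP$ lies in $\mathfrak a^\perp$ and depends only on $p$. Thus $Z_{B_{\mathfrak m}}$ has the form (3).

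The fields (3) leave $p$ constant and commute with each other. They are normalised by every $X_u+\partial_\mu$, because $\dot p$ is affine in $p$ along such a field and because $\mathfrak a$ and $\mathfrak a^\perp$ are $\mathfrak g$-invariant. The two families therefore span a finite-dimensional Lie algebra containing $\mathfrak L$. Each of its fields is complete, since one can solve affine equations successively for $p$, $P$ and $Q$.

Conversely, suppose that $\mathfrak L$ is finite-dimensional. Let $\Gamma$ be the group generated by $\exp\mathfrak b$, and let $\mathfrak a$ be the span of $\operatorname{Ad}_\Gamma\mathfrak m$. The flows of the $X_u$, $u\in\mathfrak b$, preserve $\mathfrak L$. They have the form $(Q,P)\mapsto(Qg,\operatorname{Ad}_g^*P)$, and this map carries $Z_B$ to $Z_{B'}$ with $B'=\operatorname{Ad}_{g^{-1}}B\operatorname{Ad}^*_{g^{-1}}$. Summing finitely many such transforms of $B_{\mathfrak m}$ gives a symmetric positive semidefinite $B$ with image $\mathfrak a$ and $Z_B\in\mathfrak L$.

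The fields $\operatorname{ad}_{Z_B}^j\partial_\mu$ have distinct degrees of homogeneity in $P$, so they vanish for large $j$. Any first integral $h$ of $Z_B$ then satisfies
$$Z_B^j(\partial_\mu h)=(\operatorname{ad}_{Z_B}^j\partial_\mu)h=0.$$
Apply this to the energy $\frac12P(BP)$ and to the spatial momentum $\operatorname{Ad}^*_{Q^{-1}}P$. It follows that $BP$ and $\operatorname{Ad}_{Q^{-1}}$ are polynomial in time along every trajectory of $Z_B$.

Conservation of energy bounds $BP$. Hence the trajectories exist for all time, and $BP$ is constant along them. For $x\in\mathfrak a$, this has two consequences.

First, $Q(t)=\exp(tx)$ occurs along a trajectory, so $\operatorname{ad}_x$ is nilpotent. Second, $B\operatorname{ad}^*_{BP}P=0$ gives $P(\operatorname{ad}_xBP)=0$ for all $P$, that is,
$$\operatorname{ad}_xB+B\operatorname{ad}_x^*=0.$$
Thus $\operatorname{ad}_x$ preserves $\mathfrak a$ and is skew for the inner product $\langle BP,BP'\rangle=P(BP')$. A skew nilpotent map is zero, so $\mathfrak a$ is abelian. Finally, $[\mathfrak b,\mathfrak a]\subset\mathfrak a$ and $\mathfrak g=\mathfrak b+\mathfrak a$, so $\mathfrak a$ is an ideal. ∎

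On a semisimple group the condition says that the whole velocity is freed. On $\mathbf{SE}(3)$ it says that $y$ determines the angular velocity, whatever the coupling in the inertia.

## 4 Linear Extensions

The system (1) is linear in $z=(1,Q,P)$, with a matrix depending on $(U,\tau)$. In this section, we keep this linearity and allow $z$ to be longer.

### 4.1 Definition and error dynamics

**Definition 4.1.** A *linear extension with $q\ge0$ integrators* for the signal $y$ consists of a polynomial map
$$z=\Phi(Q,P,\tau,\dots,\tau^{(q-1)})\in\mathbb R^N,$$
whose components include the entries of $Q$ and $P$, and a polynomial matrix $A$, such that
$$\dot z=A(y,\tau,\dots,\tau^{(q)})\,z \tag{4}$$
along every smooth trajectory of the physical system.

No derivative of $y$ appears in (4). If $q=0$, then $\Phi$ depends only on the state, and (4) also holds for discontinuous forces. Coordinates that depend on input derivatives are familiar from observer normal forms (Keller, 1987).

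A linear extension has an error of the kind constructed by Hampsey et al. (2024). Let $A_d(t)$ be the matrix along a desired trajectory $z_d$, and solve $\dot X_d=A_dX_d$ with $X_d(0)=I$. Then $e=X_d^{-1}z$ satisfies
$$\dot e=\big(\operatorname{Ad}_{X_d^{-1}}(A-A_d)\big)e.$$
This error equals $z_d(0)$ exactly when $z=z_d$. It is constant whenever the two trajectories have the same signal and force.

### 4.2 Construction

The identity $Z(yg)=(Zy)g+yZg$ lets one remove a multiple of $Zy$ from an equation by changing coordinates, as in a reduced-order observer. Proposition 7.1 in the Appendix extends this to higher derivatives.

**Theorem 4.2.** *For any $\mathbf G$ and $\mathbb I$, a signal of order at most $l$, where $l\ge1$, has a linear extension with $q=\max(0,l-2)$ integrators.*

*Proof.* Let $\mathbf y$ be the span of the components of $y$, and let $\mathbf y^l$ be the span of their products of length $l$. By Proposition 7.1, the subspace $Z^l(\mathbf yS)+\mathbf y^lS$ contains the ideal generated by some powers of the $Z^iy_a$, for $i\le l$ and $a\le k$. By the Nullstellensatz, this ideal contains all monomials in $P$ of large degree. Taking homogeneous components in $Q$ and $P$, we obtain $d\ge2$ such that
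$$S_j=Z^l(\mathbf yS_{j-l-1})+\mathbf y^lS_{j-l}\qquad\text{for all }j>d. \tag{5}$$

Introduce variables $\tau_i$ for the derivatives $\tau^{(i)}$, and let
$$\mathcal P=\mathbb R[\tau_0,\tau_1,\dots]\otimes\textstyle\bigoplus_jS_j.$$
Let $D$ be the total time derivative on $\mathcal P$ along the physical system. *Degree* will mean degree in $P$, and $\mathcal P_{\le d}$ denotes the elements of degree at most $d$. Define also a *weight*, equal to $0$ on $Q$, $1$ on $P$ and $i+2$ on $\tau_i$. Then $D$ raises weight by one, and $D-Z$ does not raise degree.

Fix $p\in S_d$. We first construct $f\in p+\mathbf y\mathcal P$, homogeneous of weight $d$, such that
$$\text{every component of }D^lf\text{ of degree greater than }d\text{ lies in }\mathbf y^l\mathcal P. \tag{6}$$
Start with $f=p$, and treat the degrees $j=d+l,\dots,d+1$ in decreasing order. The component of $D^lf$ of degree $j$ is $\sum_\alpha\tau^\alpha h_\alpha$, where $h_\alpha\in S_j$ and the monomials $\tau^\alpha$ have weight $d+l-j$. By (5), choose $g_\alpha\in\mathbf yS_{j-l-1}$ with $h_\alpha-Z^lg_\alpha\in\mathbf y^lS_{j-l}$. Subtract $\sum_\alpha\tau^\alpha g_\alpha$, which has weight $d$, from $f$. Since
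$$D^l(\tau^\alpha g_\alpha)=\tau^\alpha Z^lg_\alpha+(\text{terms of degree less than }j),$$
this corrects degree $j$ and leaves higher degrees unchanged. The last step gives (6).

For $0\le a<l$, let $f_a$ be the part of $D^af$ of degree at least $d$. It has weight $d+a$, so it involves only those $\tau_i$ with $i+2\le l-1$, and these have $i<q$. Moreover, $f_0\in p+\mathbf yS_{d-1}$.

Let $\Phi$ list the monomial basis of $S_0\oplus\dots\oplus S_{d-1}$, followed by $f_0,\dots,f_{l-1}$ for each $p$ in a basis of $S_d$. Let $\mathcal N$ be the module generated by these functions over $\mathbb R[y,\tau_0,\tau_1,\dots]$. By the form of $f_0$, it contains $S_d$, and hence all of $\mathcal P_{\le d}$.

We check that the derivative of each generator lies in $\mathcal N$. The monomials have derivatives in $\mathcal P_{\le d}$. For the other generators,
$$Df_a\equiv D^{a+1}f\pmod{\mathcal P_{\le d}}.$$
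If $a<l-1$, the right side is congruent to $f_{a+1}$. If $a=l-1$, it lies in $\mathbf y^l\mathcal P_{\le d}+\mathcal P_{\le d}$, by (6) and because its degree is at most $d+l$.

Therefore $D\Phi=A\Phi$ for a matrix $A$ polynomial in $y$ and the $\tau_i$. Neither $\Phi$ nor $D\Phi$ involves $\tau_i$ for $i>q$, so we may set those variables to zero in $A$. ∎

### 4.3 Obstructions

The first part below uses the characterisation of steady motions as critical points of the energy on orbits, which goes back to Arnold (1966).

**Proposition 4.3.** *Suppose that $y=CU\in\mathbb R^k$ has a linear extension, with any number of integrators.*

*(a) If $\mathbf G$ is compact or semisimple of rank $r$, then $k\ge r$.*

*(b) If no nonzero steady velocity in $\mathfrak g_{\mathbb C}$ is a nilpotent matrix, then there is no hidden motion.*

*Proof.* Let $\chi_y$ be the characteristic polynomial of $A(y,0,\dots,0)$. Along a free motion with constant signal $y$, the operator $\chi_y(\mathrm d/\mathrm dt)$ annihilates $z$, and hence $Q$ and $P$. Taking $Q=\exp(tU)$ gives
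$$\chi_{CU}(U)=0\qquad\text{for every real steady }U. \tag{7}$$

For (a), let $\sigma(U)$ be the characteristic polynomial of $U$, and consider the semialgebraic set
$$\Sigma=\{(CU,\sigma(U)):U\in\mathfrak g\text{ steady}\}.$$
By (7), its first projection has finite fibres, so $\dim\Sigma\le k$.

Every nonempty level set of $\sigma$ in $\mathfrak g$ is closed and $\operatorname{Ad}$-invariant. The kinetic energy attains a minimum on it, and a minimiser satisfies $(\mathbb IU)([\xi,U])=0$ for all $\xi$. Thus every such level set contains a steady velocity, and $\Sigma$ projects onto $\sigma(\mathfrak g)$. Since $\sigma$ is finite-to-one on a Cartan subalgebra, $\dim\Sigma\ge r$.

For (b), suppose that there is a hidden motion, and take $Q(0)=I$. The identity $D\Phi=A\Phi$ continues analytically to complex $P$ and to $Q\in\exp\mathfrak g_{\mathbb C}$. It therefore applies to this motion and all of its time rescalings. Hence $\chi_0(\lambda\,\mathrm d/\mathrm dt)$ annihilates $Q$ and $P$ for every $\lambda\ne0$. The coefficient of $\lambda^N$ gives $Q^{(N)}=0$ and $P^{(N)}=0$.

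Thus $U(t)$ is a polynomial, with leading term $U_*t^\delta\neq0$. The coefficient of $t^{2\delta}$ in the momentum equation shows that $U_*$ is steady. Also $Q^{(j)}=QM_j$, where $M_0=I$ and $M_{j+1}=UM_j+\dot M_j$. The coefficient of $t^{N\delta}$ in $M_N=0$ is $U_*^N$. So $U_*$ is nilpotent, a contradiction. ∎

### 4.4 The least number of signals

It remains to find signals of finite order. For $P\in\mathfrak g^*_{\mathbb C}$, define the skew map $\omega_P\xi=\operatorname{ad}^*_\xi P$. Its image $O_P$ is the tangent space to the coadjoint orbit, and its kernel is $O_P^\perp$.

**Lemma 4.4.** *Let $k\ge2$, or let $k=1$ and $\mathfrak g_{\mathbb C}\cong\mathfrak{sl}_2$. Suppose that, for every integer $o$,*

- *the nonzero $P$ with $\dim O_P=o$ form a set of dimension at most $o+k$;*
- *those that also satisfy $P\in O_P$ form a set of dimension at most $o+k-1$.*

*Then, for generic $(\mathbb I,C)$, the signal has order at most $\lceil n/k\rceil-1$.*

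*Proof.* Work over $\mathbb C$. Let $B$, which stands for $\mathbb I^{-1}$, range over the symmetric maps $\mathfrak g_{\mathbb C}^*\to\mathfrak g_{\mathbb C}$, a space of dimension $s$. For $P\ne0$, the derivatives of the free motion through $P$ are
$$P_0=P,\qquad P_{i+1}=\sum_{a=0}^i\binom ia\operatorname{ad}^*_{BP_a}P_{i-a}. \tag{8}$$
Put $T_j=\operatorname{span}(P_0,\dots,P_{j-1})$, with $T_0=0$, and for $j\ge1$ define
$$\mathcal X_j=\{(B,P):\dim T_j=j,\ P_j\in T_j\}.$$
Let $J=\lceil n/k\rceil$. We claim that $\dim\mathcal X_j\le s+jk$ for $j<J$.

Fix $P$, and consider the open set of $B$ on which $\dim T_j=j$. By (8), the fibres of the map $B\mapsto(BP_0,\dots,BP_{j-2})$ on this set are the affine spaces
$$\{B+\Delta:\Delta\text{ symmetric},\ \Delta T_{j-1}=0\}.$$
These all have the same dimension. On each fibre $P_0,\dots,P_{j-1}$ are constant, and $P_j$ changes by $\omega_P\Delta P_{j-1}$.

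Since $P_{j-1}\notin T_{j-1}$, the vector $\Delta P_{j-1}$ ranges over all of $T_{j-1}^\perp$. With $o=\dim O_P$, the space $\omega_PT_{j-1}^\perp$ has dimension $o-\dim(T_{j-1}\cap O_P)$. Therefore the condition $P_j\in T_j$ on $B$ is either never met or has codimension at least
$$o-\dim(T_{j-1}\cap O_P)-\dim(T_j\cap O_P). \tag{9}$$
This is at least $o-2j+1$, and at least $o-2j+2$ if $P\notin O_P$. The two hypotheses now give
$$\dim\mathcal X_j\le s+k+2(j-1),$$
which proves the claim if $k\ge2$ or $j=1$. The remaining case is $\mathfrak{sl}_2$ with $k=1$ and $j=2$. There (9) is at least $1$ for generic $P$, so $\mathcal X_2$ is not dense and has dimension at most $s+2$.

Write the signal as $y=C'P$, and consider the triples $(B,P,C')$ with $P\neq0$ and $C'T_J=0$. Either $\dim T_J=J$, which puts $Jk\ge n$ conditions on $C'$, or $(B,P)\in\mathcal X_j$ for some $j<J$, which puts at least $jk$ conditions on $C'$. In both cases the triples form a set of dimension at most $s+nk$.

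This set is invariant under scaling of $P$. Its projection to the pairs $(B,C')$ therefore has dimension less than $s+nk$. Substituting $B=\mathbb I^{-1}$ and $C'=C\mathbb I^{-1}$ completes the proof. ∎

**Theorem 4.5.** *Let $\mathbf G$ be compact or semisimple, of dimension $n$ and rank $r$.*

*(a) For every inertia, a signal with fewer than $r$ components has no linear extension.*

*(b) For generic inertia and every $C$, a linear extension exists if and only if there is no hidden motion.*

*(c) For $k\ge r$ and generic $(\mathbb I,C)$, there is a linear extension with $\max(0,\lceil n/k\rceil-3)$ integrators. In particular, none are needed if also $k\ge n/3$.*

*Thus, for generic inertia and with integrators allowed, the least number of components is exactly $r$.*

*Proof.* Part (a) is Proposition 4.3(a).

For (b), by Theorem 4.2 and Proposition 4.3(b), it suffices to show that a generic inertia has no nonzero nilpotent steady velocity. Let $U\ne0$ lie in a nilpotent orbit of dimension $o$. Steadiness means that $\mathbb IU$ annihilates $[\mathfrak g_{\mathbb C},U]$, which puts $o$ independent linear conditions on the complex symmetric map $\mathbb I$. There are finitely many nilpotent orbits, so such pairs $(\mathbb I,U)$ form a set of dimension at most $s=n(n+1)/2$. This set is invariant under scaling of $U$, so its projection to $\mathbb I$ has dimension less than $s$.

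For (c), the case $n=1$ is immediate from (1). Otherwise $k\ge2$ or $\mathfrak g_{\mathbb C}\cong\mathfrak{sl}_2$, and we verify the hypotheses of Lemma 4.4. The set where $\dim O_P=o$ meets each joint level set of the $r$ invariants in finitely many orbits. It therefore has dimension at most $o+r$. If $P\in O_P$, then Euler's identity shows that all of the invariants vanish at $P$, so this part has dimension at most $o$. The result follows from Lemma 4.4 and Theorem 4.2. ∎

A semisimple group has $n\ge3r$, so (c) applies with $k=\lceil n/3\rceil$ and no integrators.

Lemma 4.4 also applies to $\mathbf{SE}(3)$ with $k=2$. Write $P=(\pi,p)$ for the angular and linear momenta. Where $p\ne0$, one has $o=4$, and $P\in O_P$ forces the invariant $p^\top p$ to vanish. The remaining nonzero $P$ have $o=2$ and form a set of dimension three. Hence, for a generic $6\times6$ inertia, two generic velocity components give a linear extension without integrators.

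## 5 Example - rate gyros on $\mathbf{SO}(3)$

### 5.1 Attitude dynamics and admissible gyros

Consider the rigid body
$$\dot R=R\Omega^\times,\qquad\mathbb I\dot\Omega=\mathbb I\Omega\times\Omega+\tau,\qquad y=C\Omega,$$
where the rows of $C$ are the axes of the rate gyros. A *principal axis* is any eigenvector of $\mathbb I$. The nonzero real steady velocities are exactly these vectors.

**Theorem 5.1.** *For every inertia and every $C$, the rigid body has a linear extension if and only if $\ker C$ contains no principal axis. In that case no integrators are needed.*

*Proof.* If a unit principal axis $v$ lies in $\ker C$, then (7) with $\Omega=\lambda v$ gives $\chi_0(\mathrm i\lambda)=0$ for all real $\lambda$. This is impossible.

Conversely, suppose that $\ker C$ contains no principal axis. By Theorem 4.2, it suffices to show that the order is at most two. This is clear if $\ker C=0$. If $\ker C=\mathbb Rv$, the free acceleration at $v$ is nonzero and $\mathbb I$-orthogonal to $v$. It is therefore not in $\ker C$, and the order is at most one.

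It remains to treat a single gyro, $y=\sum_ic_i\Omega_i$ in principal coordinates. The hypothesis forces the principal moments $I_i$ to be distinct and every $c_i$ to be nonzero. The free equations are $Z\Omega_1=a_1\Omega_2\Omega_3$, with $a_1=(I_2-I_3)/I_1$, and their cyclic permutations. The $a_i$ are nonzero and do not all have the same sign.

Suppose that $y=Zy=Z^2y=0$ at some complex $\Omega\neq0$. If one coordinate vanished, $Zy=0$ would force a second to vanish, and $y=0$ the third. So $\rho=\Omega_1\Omega_2\Omega_3\ne0$. With $w_i=a_i/\Omega_i^2$, one computes
$$Z\Omega_i=\rho w_i\Omega_i,\qquad Z^2\Omega_i=\rho^2\big((w_1+w_2+w_3)w_i-w_i^2\big)\Omega_i.$$
Hence $\sum_ic_i\Omega_iw_i^j=0$ for $j=0,1,2$. If some $w_i$ differed from both of the others, this would give $c_i\Omega_i=0$. So all the $w_i$ equal some $w$.

The three numbers $\sqrt w\,c_i\Omega_i$ sum to zero, and their squares are $a_ic_i^2\ne0$. Either exactly one is real and the others are purely imaginary, or the reverse. Such numbers cannot sum to zero, a contradiction. ∎

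### 5.2 A cubic model for one gyro

For a single gyro, the extension can be computed by linear algebra in low degree.

**Proposition 5.2.** *Suppose that the principal moments are distinct and the gyro axis is orthogonal to no principal axis. Then there is a linear extension without integrators in which $\Phi$ is affine in $R$ and at most cubic in $\Omega$. In particular, $N\le200$.*

*Proof.* Write $y'=Zy$ and $y''=Z^2y$. Modulo $y$, these are binary forms of degrees two and three with no common root. Their Sylvester matrix is invertible, so
$$S_4=yS_3+y'S_2+y''S_1.$$
Define
$$K=\{w\in S_3:Zw\in yS_3\},\qquad M=K+yS_2,$$
$$W_2=\{w\in S_2:Zw\in M\},\qquad W_3=\{w\in S_3:Zw\in yM\}.$$
If $p\in S_3$ and $Zp=ya+y'b+y''c$, then $p-y'c-y(b-Zc)\in K$. Hence $S_3=M+y'S_1$.

For $w\in S_2$, choose $c\in S_1$ with $Zw\in M+y'c$. Then $w-yc\in W_2$. For $w\in K$, choose $c\in S_1$ with $Zw\in y(M+y'c)$. Then $w-\frac12y^2c\in W_3$.

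It follows that the $\mathbb R[y]$-module generated by $W=S_0\oplus S_1\oplus W_2\oplus W_3$ contains $S_2$, $K$ and $M$. It therefore contains $ZW$. It also contains every derivative $\partial w/\partial\Omega_i$ with $w\in W$, since these have degree at most two. A basis of $W$ that includes the entries of $R$ and $\mathbb I\Omega$ is the required $\Phi$, and $\dim W\le10\cdot20$. ∎

## 6 Conclusion

We have studied how much of the velocity must be freed in the extended Euler-Poincare equations. For an orthogonal splitting on the phase space, the least number of components is the least codimension of an abelian ideal, for every inertia. With polynomial states and force integrators, it is the rank, for compact or semisimple groups with generic inertia. A triaxial rigid body needs three gyros in the first setting and one in the second.

We have not determined whether the integrators can be removed when $r\le k<n/3$. Nor have we studied the observability of the lifted systems, which an observer design based on them would require.

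## 7 Appendix

The following result is an algebraic counterpart of integrating a function $l$ times along a trajectory and then applying Weierstrass division by $y$.

**Proposition 7.1.** *Let $Z$ be a derivation of a commutative real algebra $S$, let $y\in S$, and let $l\ge1$. Set $\mathcal I=Z^l(yS)+y^lS$. For each $0\le i\le l$ there is an integer $\nu$ such that $(Z^iy)^\nu S\subset\mathcal I$.*

*Proof.* We use induction on $i$, the case $i=0$ being clear. Let $i\ge1$, and write $v=Z^{i-1}y$ and $u=Z^iy$.

Let $F^c$ be the ideal generated by the products $\prod_{a<i}(Z^ay)^{n_a}$ with $\sum_a(i-a)n_a\ge c$. Thus $F^c=S$ for $c\le0$, and
$$F^cF^{c'}\subset F^{c+c'},\qquad ZF^c\subset F^{c-1}.$$
By the induction hypothesis, $F^c\subset\mathcal I$ for large $c$. For $c\ge0$ and $0\le j\le c+1$, define
$$F^{c,j}=\{g\in F^c:Z^jg\in F^{c-j+1}\}.$$
These are ideals by the Leibniz rule, and
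$$F^{c+1}=F^{c,0}\subset F^{c,1}\subset\dots\subset F^{c,c+1}=F^c.$$
A finite chain of them therefore leads from an ideal contained in $\mathcal I$ up to $S$. It suffices to show that $u^\nu F^{c,j}\subset\mathcal I$ implies $u^{\nu'}F^{c,j+1}\subset\mathcal I$ for some $\nu'$.

Let $g\in F^{c,j+1}$. Put $b=j+l-i\ge0$ and
$$h=\frac{i!}{(j+l)!}\,y\,v^b\,Z^jg\ \in\ yS\cap F^{c+l}.$$
Modulo $F^{c-j+1}$, we have
$$Z^{j+l}h\equiv\frac{i!}{(j+l)!}\,Z^{j+l}(yv^b)\,Z^jg\equiv u^{b+1}Z^jg\equiv Z^j(u^{b+1}g).$$
The first congruence follows from $yv^b\in F^{j+l}$ and $Z^{j+1}g\in F^{c-j}$. For the second, expand $Z^{i+b}(yv^b)$. The terms with $i$ derivatives on $y$ and one on each $v$ sum to $\frac{(i+b)!}{i!}u^{b+1}$, and every other term lies in $F^1$. The third follows from $g\in F^c$.

Consequently $g'=u^{b+1}g-Z^lh$ lies in $F^{c,j}$. Since $h\in F^{c+l}$, the Leibniz rule gives
$$u^{\nu+l+b+1}g-Z^l(u^{\nu+l}h)\ \in\ u^{\nu+l}g'+u^\nu F^{c+1}\ \subset\ u^\nu F^{c,j}\ \subset\ \mathcal I.$$
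Finally, $Z^l(u^{\nu+l}h)\in\mathcal I$ because $h\in yS$. So we may take $\nu'=\nu+l+b+1$. ∎
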